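\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ep}{\epsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\an}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Well-conditioned Affine Coupling Flows of Subpolynomial Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine coupling flows are used with far fewer layers than the data have dimensions. Approximation theory has not explained why this should be enough. The known shallow constructions are nearly singular. The well-conditioned construction of Lee, Pabbaraju, Sevekari and Risteski needs Gaussian padding, covers only log-concave targets, and comes with no bound on the depth.

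We show that depth $d^{o(1)}$ suffices in dimension $d$. Every log-concave distribution with bounded condition number is approximated, \emph{without padding} and to total variation $O(d^{-1/2}\log d)$, by $O(d^{\alpha})$ near-identity blocks, for any fixed $\alpha>0$. With high probability, every consecutive run of blocks has a condition number bounded independently of $d$. With Gaussian padding, we cover every distribution whose score is Lipschitz along the Ornstein--Uhlenbeck process, in an integrable sense that allows multimodal targets. There we reach KL divergence $\ep$ at depth $(d/\ep)^{o(1)}$, and the singular values obey the bounds for the probability flow ODE up to a factor of two. The proof repeatedly corrects a residual whose $L^2$ norm falls quickly while a dimension-free norm of its derivatives grows slowly.
\end{abstract}

\section{Introduction}

A normalizing flow models a distribution on $\R^d$ by an invertible map $f$ that should carry the data to the standard Gaussian $\gamma$. The model density is $\gamma(f(x))|\det Df(x)|$, so $f$ can be trained by maximum likelihood. In an affine coupling flow \cite{nice,realnvp,glow}, $f$ is a composition of blocks, each of which rescales and shifts some coordinates by functions of the others.

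Such a network is hard to train if it is very deep or if its Jacobians are nearly singular. Koehler, Mehta and Risteski \cite{kmr} showed that three blocks are universal in Wasserstein distance, but their Jacobians degenerate as the error tends to zero. Lee, Pabbaraju, Sevekari and Risteski \cite{lpsr} showed that a log-concave distribution with condition number $\kappa$, padded with $d$ independent Gaussians, can be approximated by a network with condition number $\kappa^{O(1)}$. They state no bound on the depth, and their construction discretizes oscillators whose frequencies are exponential in $d$. Their proof needs the padding, and they leave targets that are not log-concave as an open problem. In practice, the number of blocks is orders of magnitude smaller than the dimension.

\paragraph{Question:} \emph{Can a well-conditioned affine coupling flow fit a high-dimensional distribution with far fewer blocks than there are dimensions?}

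\medskip
We show that it can: the depth grows more slowly than any power of $d$. The same construction removes the padding for log-concave targets in high dimension. With padding, it goes beyond log-concavity and controls the KL divergence, which is the training loss. We bound the conditioning of every consecutive run of blocks, since these are the Jacobians that backpropagation computes.

\section{Overview of results}

\subsection{Notation}

We write $\gamma_d$ for the standard Gaussian on $\R^d$, $|\cdot|$ for the Euclidean norm of a vector or the Hilbert--Schmidt norm of a tensor, and $\|\cdot\|$ for the operator norm.

\begin{definition}
An \emph{affine coupling block} on $\R^D$ replaces $w_B$ by $s(w_{B^c})\odot w_B+t(w_{B^c})$ and fixes $w_{B^c}$. Here $B$ is a nonempty proper subset of the coordinates, and the \emph{conditioners} $s>0$ and $t$ are smooth. A \emph{network} is a composition $f=f_N\circ\dots\circ f_1$ of blocks; as in \cite{lpsr}, the set $B$ may vary freely between blocks. Its model distribution is $q_f=(f^{-1})_\#\gamma_D$.
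\end{definition}

\begin{definition}
A block $f_i$ is \emph{tame} if, for all $w\in\R^D$,
\[
\|Df_i(w)-\I\|\le \tfrac1{100}\big(1+|w_B|/\sqrt{\#B}\big).
\]
A network is \emph{$K$-conditioned throughout} at $w$ if, for all $i\le j$, the Jacobian of $f_j\circ\dots\circ f_i$ at $f_{i-1}\circ\dots\circ f_1(w)$ has all its singular values in $[1/K,K]$.
\end{definition}

Linear growth of $Df_i$ in $w_B$ is unavoidable when $s$ is not constant.

For a density $p$, let $p_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$, where $X\sim p$ and $G\sim\gamma_d$ are independent. The function $\nabla\log p_t$ is the \emph{score}.

\begin{definition}\label{d:regular}
A positive $C^2$ density $p$ with finite second moment is \emph{$(L,K)$-regular} if $\|\nabla^2\log(p_t/\gamma_d)\|\le\ell(t)$ everywhere for all $t\ge0$, where $1+\sup\ell\le L$ and $\exp\int_0^\infty\ell\le K$.
\end{definition}

\subsection{Main results}

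\begin{theorem}[Regular targets]\label{t:main}
For every $\alpha\in(0,1]$ there are $C,\beta>0$ with the following property. Let $p$ be $(L,K)$-regular on $\R^d$, let $\ep\in(0,1/2]$, and put $P=dLK/\ep$. Let $n$ be an integer with $\max\{d^{1-\beta},C\log P\}\le n\le CP$. Then there is a network $f$ on $\R^{d+n}$ with at most $CL^{3/2}P^{\alpha}$ blocks, all tame, such that:
\begin{enumerate}
\item $\KL(p\times\gamma_n\,\|\,q_f)\le\ep$.
\item On a compact set of $(p\times\gamma_n)$-probability at least $1-\ep$, the network is $2K$-bi-Lipschitz and $2K$-conditioned throughout.
\item Each conditioner is computed by a circuit with at most $P^C$ gates. A gate is a real constant, a sum, a product, one fixed smooth function of one variable, or an evaluation of a score $\nabla\log p_t$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Log-concave targets without padding]\label{t:nopad}
For every $\alpha\in(0,1]$ there is $C$ with the following property. Let $d\ge2$, let $p\propto e^{-U}$ with $U\in C^2(\R^d)$ and $\I\preceq\nabla^2U\preceq\kappa\I$, and put $\ep=C\kappa^{3/2}d^{-1/2}\log d$. Then there is a network $f$ on $\R^d$ with at most $C\kappa^{3/2}d^\alpha$ blocks, all tame, such that $\TV(p,q_f)\le\ep$. It is $(2\kappa)^C$-conditioned throughout on a compact set of $p$-probability at least $1-\ep$.
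\end{theorem}

\begin{remark}
The targets of Theorem~\ref{t:nopad} are exactly those of \cite{lpsr}. They are $(\kappa,\sqrt\kappa)$-regular, by \eqref{e:ell} below. If $d\ge C\log P$, we may take $n=d$ in Theorem~\ref{t:main}, which is the padding used in \cite{lpsr}. All singular values then lie between $1/(2\sqrt\kappa)$ and $2\sqrt\kappa$.
\end{remark}

\begin{remark}
Regular targets can be multimodal. Let $p=\mu*\gamma_d$, where $\mu$ is any distribution on a ball of radius $r$. Then $\nabla^2\log(p_t/\gamma_d)$ is $e^{-2t}$ times the covariance of a distribution on that ball, so $p$ is $(1+r^2,e^{r^2/2})$-regular. This value of $K$ is sharp for exact transport. If $\mu$ is uniform on $\pm re_1$, Gaussian isoperimetry applied to the set $\{x_1>0\}$ forces every transport from a Gaussian to have Lipschitz constant at least $e^{r^2/2}$.
\end{remark}

\begin{remark}
The compact set in \cite{lpsr} is a ball. Ours is a set of typical data points and need not be convex. Tameness holds everywhere, but we do not bound the conditioning of long runs of blocks at atypical points. The constants grow very quickly as $\alpha\to0$, so the results are asymptotic.
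\end{remark}

\section{Preliminaries}

\subsection{The probability flow and functional inequalities}

The flow of the ODE $\dot x=-x-\nabla\log p_t(x)$ carries $p_{t'}$ to $p_t$ \cite{kimmilman,song}. If $p$ is $(L,K)$-regular, Gr\"onwall's inequality shows that all these flow maps are $K$-bi-Lipschitz.

\begin{fact}[see \cite{bgl}]\label{f:func}
Let $\mu\propto e^{-V}$ and $\mathcal L=\Delta-\nabla V\cdot\nabla$.
\begin{enumerate}
\item (Poincar\'e) If $\nabla^2V\succeq c\,\I$ with $c>0$, then $\Var_\mu g\le c^{-1}\E_\mu|\nabla g|^2$.
\item (Log-Sobolev) Under the same assumption, $\KL(\mu'\|\mu)\le(2c)^{-1}\E_{\mu'}|\nabla\log(\mu'/\mu)|^2$.
\item (Bochner) $\E_\mu(\mathcal Lg)^2=\E_\mu|\nabla^2g|^2+\E_\mu\an{\nabla g,\nabla^2V\nabla g}$.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Appendix A.1]{lpsr}}]\label{f:conv}
Suppose $\Sigma_1^{-1}\preceq-\nabla^2\log p\preceq\Sigma_2^{-1}$, and let $q=\mathcal N(0,\Sigma)$ with $\Sigma$ possibly singular. Then $(\Sigma_1+\Sigma)^{-1}\preceq-\nabla^2\log(p*q)\preceq(\Sigma_2+\Sigma)^{-1}$.
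\end{fact}

For $p$ as in Theorem~\ref{t:nopad}, this gives $\I\preceq-\nabla^2\log p_t\preceq(1+\ell_\kappa(t))\I$, where
\begin{equation}\label{e:ell}
\ell_\kappa(t)=\frac{(\kappa-1)e^{-2t}}{\kappa-(\kappa-1)e^{-2t}}\le(\kappa-1)e^{-2t},\qquad \int_0^\infty\ell_\kappa=\tfrac12\log\kappa .
\end{equation}

\subsection{A norm for higher derivatives}

For a smooth map $F$ with values in $\R^M$, define pointwise
\[
[F]_j=\sup_{|\xi|=1}\big|D^j\an{\xi,F}\big| .
\]
Thus $[F]_0=|F|$, $[F]_1=\|DF\|$ and $|D^jF|\le\sqrt M\,[F]_j$. Equivalently, $[F]_j$ is the norm of $D^jF$ as an operator from $j$-tensors to vectors. Operator norms multiply under tensor products, so Fa\`a di Bruno's formula gives the dimension-free chain rule
\begin{equation}\label{e:chain}
[F\circ G]_j\le\sum_{\mathcal P}\big([F]_{\#\mathcal P}\circ G\big)\prod_{A\in\mathcal P}[G]_{\#A},
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$.

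Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. The cutoff $\chi_r(y)=\psi(|y|^2/r^2)\,y$ on $\R^M$ is the identity for $|y|\le r$, and
\begin{equation}\label{e:cut}
|\chi_r(y)|\le\min\{|y|,2r\},\qquad[\chi_r]_j\le C_j(\sqrt M/r)^{j-1}\quad(j\ge1).
\end{equation}
Indeed, take $r=1$ by scaling. The first two derivatives of $|y|^2$ have norms at most $4$ and $2\sqrt M$ on $|y|\le2$, and at most $\lfloor j/2\rfloor\le j-1$ second derivatives occur in any term of \eqref{e:chain}.

\subsection{Rotations}\label{s:rot}

Let $c,c'$ be disjoint groups of coordinates and let $OO^\top=\I$. The three blocks
\[
c\leftarrow c+\tan(\theta/2)\,Oc',\qquad c'\leftarrow c'-\sin\theta\,O^\top c,\qquad c\leftarrow c+\tan(\theta/2)\,Oc'
\]
rotate the pair $(c,Oc')$ by the angle $\theta$, and they are tame if $|\theta|\le1/100$. Any angle therefore costs a bounded number of tame blocks. Each initial part of this sequence is a rotation followed by at most two small shears.

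\section{Proof Sketch of Theorems \ref{t:main} and \ref{t:nopad}}

This section states the main steps and deduces the theorems from them. The steps are proved in full in the appendices.

\subsection{Overview of strategy}

We cut the probability flow into $d^{o(1)}$ steps. Each step is simulated to very high accuracy, using the padding as workspace and then returning the padding to its original value.

A typical point moves a distance $d^{1/2-o(1)}$ during one step, while the derivatives of the score can change over distances of order one. This makes a high-order Taylor analysis of a splitting scheme hard to control, and we do not attempt one. We approximate the desired displacement in $L^2$ by a sum of fields that coupling blocks can realize, and compose these fields. We then treat the whole remaining error as a new displacement to be approximated. Each round shrinks the $L^2$ error by a small power of the dimension. By \eqref{e:chain}, it enlarges the derivative bounds by a much smaller power. A constant number of rounds makes the error negligible.

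To remove the padding, we show that a random subspace of dimension $O(\log d)$ is almost Gaussian given the other coordinates. We use it as workspace to Gaussianize a larger group of coordinates, which then becomes the next workspace.

\subsection{Scores vary slowly}

\begin{lemma}\label{l:score}
Let $\mu\propto e^{-V}$ with $\|\nabla^2V\|\le L$ and $L\ge1$, and let $0<\tau\le1/(8L)$. Then $[\nabla\log\mu_\tau]_j\le C_jL\tau^{-(j-1)/2}$ everywhere for all $j\ge1$, where $C_j$ depends only on $j$.
\end{lemma}

If lengths are measured in units of $\delta\sqrt\tau$, each further derivative of the score gains a factor $\delta$. The next two lemmas are stated in these units.

\subsection{Approximating a field by coupling fields}\label{s:setting}

Fix $a\in(0,1/10]$ and set
\[
k=\lceil510/a\rceil,\qquad\beta=\frac a{4k},\qquad\delta=Q^{-a},\qquad m=Q^\beta,\qquad\rho_0=(k+1)^2,
\]
so that $m^k=\delta^{-1/4}$. Here $Q$ exceeds a sufficiently large threshold $Q_0(a)$. The symbol $\lesssim$ hides constants that depend only on $a$.

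Points are written $w=(z,x,v)\in\R^{d'}\times\R^d\times\R^n$. The variable $z$ is a parameter that never moves and may be absent. We assume
\begin{equation}\label{e:dims}
d',d,n\le\sqrt Q,\qquad n\ge\log Q,\qquad d\le mn .
\end{equation}
Inside $v$ we fix disjoint \emph{registers} $c_1,\dots,c_{2k}$, each with $b=\lfloor n/2k\rfloor$ coordinates.

A \emph{field} is a smooth vector field with zero $z$-component and bounded derivatives of every order $j\ge1$. It has \emph{level $r$} if it neither depends on nor moves any coordinate of $v$ outside $c_1,\dots,c_{2r}$. Let $[F]'_j$ denote $[F]_j$ computed with $z$ held fixed. For $0<\rho\le\infty$, let $\tn F_\rho$ be the least $\eta$ such that, for $1\le j\le k$,
\[
[F]_j\le\eta\,Q^{j-1}\ \text{ everywhere},\qquad[F]'_j\le\eta\,\delta^{j-1}\ \text{ where }|v|<\rho\sqrt n .
\]
In particular, $\tn F_\rho$ bounds the global Lipschitz constant of $F$.

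Let $\nu=e^{-W(z,x)}\times\gamma_n$ be a probability distribution with
\begin{equation}\label{e:W}
\|\nabla^2W\|\le\delta^2,\qquad\tn{\nabla_xW}_\infty\lesssim\delta^2 .
\end{equation}
We write $\|\cdot\|_2$ for the norm of $L^2(\nu)$ and $\|\cdot\|_\infty$ for the supremum norm.

\begin{definition}
The following fields are \emph{elementary}. Components that are not listed vanish, and $c,c'$ are disjoint groups of coordinates of $v$.
\begin{enumerate}
\item A \emph{transfer} has $x_l$-component $g$ and $c$-component $-g$. Here $x_l$ is a group of coordinates of $x$ of the same size as $c$, and $g$ depends on $(x_l,c)$ only through $x_l+c$.
\item A \emph{rotated shear} $S_{\theta,O}[\varphi]$ has $c$-component $\sin\theta\,\varphi(c_\theta)$ and $c'$-component $-\cos\theta\,O^\top\varphi(c_\theta)$, where $c_\theta=\cos\theta\,c+\sin\theta\,Oc'$. Here $c,c'$ are registers, $O$ is orthogonal, and $\varphi$ does not depend on $c'$. Only the $c$-argument of $\varphi$ is displayed.
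\item A \emph{scaling} has $c'$-component $s\,\chi_{\rho_0\sqrt n}(c')$, where $c'$ is a register and the scalar function $s$ does not depend on $c'$.
\end{enumerate}
\end{definition}

In the first two cases, $\id+F$ is a coupling block conjugated by a linear map. In the third, it agrees with a coupling block where $|c'|\le\rho_0\sqrt n$, provided $s>-1$.

\begin{lemma}\label{l:solve}
Let $R$ be a bounded field of level $r<k$, and let $k<\rho\le\rho_0$. There are $\lesssim\delta^{-2}$ elementary fields $F_i$ of level $r+1$ such that
\begin{gather}
\sum_i\tn{F_i}_{\rho-k}\lesssim m\tn R_\rho,\qquad
\sum_i\|F_i\|_\infty\lesssim m\big(\|R\|_\infty+\sqrt n\,\tn R_\rho\big),\qquad
\sum_i\|F_i\|_2\lesssim m\|R\|_2,\label{e:loss}\\
\Big\|R-\sum_iF_i\Big\|_2\lesssim m\sqrt\delta\,\|R\|_2+Q\delta^{(k-1)/2}\tn R_\rho .\label{e:gain}
\end{gather}
\end{lemma}

Transfers trade the motion of $x$ for motion of a fresh register. As a function of a register, the field is close in $L^2$ to a polynomial of degree less than $k$. Rotated shears reproduce such a polynomial exactly, at the price of a linear distortion of a second fresh register. Averaging over $O$ makes this distortion nearly scalar, and one scaling removes it.

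\subsection{Correcting the residual}

Applying Lemma~\ref{l:solve} $k$ times gives the following.

\begin{lemma}\label{l:step}
Let $u$ be a field of level $0$ with $\tn u_\infty\lesssim\lambda\le\delta^5$ and $\|u\|_\infty\lesssim\delta^2\sqrt n$. There is a composition $\Phi$ of $\lesssim\delta^{-2}$ maps $\id+F_i$, with each $F_i$ elementary, such that
\[
\|\Phi-\id-u\|_2\le Q^{-100},\qquad\tn{\Phi-\id}_k+\sum_i\tn{F_i}_k\lesssim\lambda\delta^{-1/4},\qquad\sum_i\|F_i\|_\infty\le\sqrt n .
\]
\end{lemma}

\subsection{Following the probability flow}

Let $\pi$ be a positive $C^2$ density in $(z,x)$. Let $\pi_{t',t}$ be the result of running the Ornstein--Uhlenbeck process for time $t'$ in $z$ and time $t$ in $x$. Put $t_0=1/Q$ and $\pi_t=\pi_{t_0,t}$, and let $\bar\pi$ be the common $z$-marginal of the $\pi_t$. These distributions are transported by
\begin{equation}\label{e:flow}
\dot z=0,\qquad\dot x=-x-\nabla_x\log\pi_t(z,x).
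\end{equation}

\begin{proposition}\label{p:flow}
Assume \eqref{e:dims}, $\E_\pi|x|^2\le\sqrt Q$ and $1\le L,K\le\sqrt Q$. Suppose that $\|\nabla^2\log\pi_{t',t}\|\le L$ for all $t',t\ge0$, and that the flow maps of \eqref{e:flow} between any two times are $K$-bi-Lipschitz. Let $\nu_0=\pi_{t_0}\times\gamma_n$. There is a network $f$ with at most $L^{3/2}Q^{8a}$ tame blocks such that $q=(f^{-1})_\#(\bar\pi\times\gamma_{d+n})$ satisfies
\begin{equation}\label{e:like}
\E_{\nu_0}\big(\log(\nu_0/q)\big)_+\le1/Q .
\end{equation}
On a compact set of $\nu_0$-probability at least $1-1/Q$, the network is $\frac32K$-bi-Lipschitz and $\frac32K$-conditioned throughout.
\end{proposition}

The left side of \eqref{e:like} bounds both $\KL(\nu_0\|q)$ and $\TV(\nu_0,q)$.

\subsection{Finding Gaussian coordinates in the data}

\begin{lemma}\label{l:seed}
Let $\mu\propto e^{-U}$ on $\R^d$, with $U$ smooth and $\I\preceq\nabla^2U\preceq\kappa\I$, and let $1\le n<d$. There are orthonormal coordinates $(v,y)\in\R^n\times\R^{d-n}$, a number $\omega\in[1,\kappa]$ and a smooth $\kappa$-Lipschitz map $g$ with the following property. Under $\mu$, the law of $(\sqrt\omega\,(v-g(y)),\,y)$ is within total variation $O(\kappa^{3/2}n/\sqrt d)$ of $\gamma_n\times\mathrm{Law}(y)$.
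\end{lemma}

\subsection{Putting components together}

We first account for the initial smoothing. Suppose $\|\nabla^2\log p\|\le L$, and let $p'$ be the law of $e^{-t_0}X$ for $X\sim p$. Jensen's inequality gives $p*\mathcal N(0,h\I)\ge e^{-Ldh/2}p$. Taking $h=e^{2t_0}-1$, we obtain
\begin{equation}\label{e:start}
p'\le e^{2Ld/Q}\,p_{t_0}\quad\text{everywhere.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}]
One translation block makes $p$ centered. For each $t$, $p$ is a $K$-Lipschitz image of $p_t$, so letting $t\to\infty$ gives $\E_p|x|^2\le K^2d$. Take $a=\alpha/32$ and $Q=C^2P^4$ with $C$ large. Proposition~\ref{p:flow} then applies to $\pi=p$ with no variable $z$. Precede its network by the block $x\leftarrow e^{-t_0}x$. The depth is at most $L^{3/2}Q^{8a}+2\le CL^{3/2}P^\alpha$. By \eqref{e:start} and \eqref{e:like},
\[
\KL(p\times\gamma_n\,\|\,q_f)=\KL(p'\times\gamma_n\,\|\,q)\le\frac{2Ld}Q+\frac{e^{2Ld/Q}}Q\le\ep .
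\]
By \eqref{e:start} again, the exceptional set has probability at most $2/Q\le\ep$. The third claim is proved in Appendix~\ref{a:size}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nopad}]
We may assume $\ep<1$, so $d$ is large and $\kappa\le d^{1/3}$. Take $a=\alpha/32$, $Q=d^4$ and $n_0=\lceil\log Q\rceil$. Two blocks center $p$ and multiply it by $e^{-t_0}$. By \eqref{e:start}, the result is within total variation $2\kappa d/Q$ of $p_{t_0}$.

Apply Lemma~\ref{l:seed} to $p_{t_0}$ with $n=n_0$. At most $n_0$ plane rotations move the subspace of $v$ onto the first $n_0$ coordinates. The $i$th takes place in a plane containing the $i$th coordinate axis, so Section~\ref{s:rot} implements it. We split the shift by $g$ into $\lceil100\kappa\rceil$ equal blocks, and the multiplication by $\sqrt\omega$ into $O(\log2\kappa)$ blocks. All blocks so far are tame, and together they are $O(\kappa^{3/2})$-conditioned throughout at every point.

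Call the first $n_0$ coordinates $A_0$. Divide the others into groups $A_1,A_2,\dots$, each $\lfloor m\rfloor$ times as large as the previous one, except that the last may be smaller. There are $\lesssim1$ groups. In stage $j$ we apply Proposition~\ref{p:flow} with $v$ the coordinates in $A_{j-1}$, $x$ those in $A_j$, and $z$ those in later groups. The density $\pi$ is the $(z,x)$-marginal of the centered and rotated $p$.

We check the hypotheses. Marginals inherit the bounds $\I\preceq-\nabla^2\log\pi\preceq\kappa\I$. The lower bound is Pr\'ekopa's theorem. The upper bound holds because the marginal Hessian is an averaged Hessian minus a covariance. In particular $\E_\pi|x|^2\le d$. By Fact~\ref{f:conv},
\[
0\preceq-\nabla^2\log\pi_{t',t}-\I\preceq\mathrm{diag}\big(\ell_\kappa(t')\I,\ \ell_\kappa(t)\I\big).
\]
So we may take $L=\kappa$. The velocity in \eqref{e:flow} is $\ell_\kappa(t)$-Lipschitz in $x$. Its Lipschitz constant in $z$ is at most $\sqrt{\ell_\kappa(t_0)\ell_\kappa(t)}\le\kappa e^{-t}$. By Gr\"onwall's inequality and \eqref{e:ell}, we may take $K=3\kappa^{3/2}$.

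Each stage adds at most $1/Q$ to the error in total variation. Hence the input of every stage is within $O(\kappa^{3/2}n_0/\sqrt d)$ of the law assumed in Proposition~\ref{p:flow}, and the final output is equally close to $\gamma_d$. A union bound over the stages controls the exceptional set. Any run of blocks meets $\lesssim1$ stages, which gives the conditioning bound $(2\kappa)^C$.
\end{proof}

\section{Related Work}

The closest work is \cite{lpsr}. We take from it the plan of simulating a diffusion in the presence of Gaussian padding. Using padded coordinates to carry an update also appears in \cite{huang,kmr,lyu}, with zero padding. The universality theorems of \cite{teshima,ishikawa,lyu} reduce a diffeomorphism to maps that change one coordinate at a time, so they need at least $d$ layers. Draxler et al.\ \cite{draxler24} prove that greedily added bi-Lipschitz blocks converge in a criterion weaker than KL divergence. In \cite{draxler22}, the first two moments are shown to converge at a rate almost independent of the dimension, and the non-Gaussian part of the loss is left open.

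Iske and Sch\"onlieb \cite{iske} use the probability flow to study bi-Lipschitz transports without fixing an architecture. Geshkovski and Ruiz-Balet \cite{geshkovski} bound the number of switches in neural ODE flows, with constants that depend on the dimension. We know of no earlier depth bound that is sublinear in $d$ for general log-concave targets and keeps the intermediate Jacobians well conditioned.

Several of our ingredients have precedents. Decompositions of polynomial vector fields into shears and scalings are central to Anders\'en--Lempert theory \cite{al}. Averaging shears along rotations is the idea of Turaev \cite{turaev} used in \cite{lpsr}. Random conjugations that nearly project a matrix onto its trace are known as quantum expanders \cite{hastings}.

Subpolynomial dependence on $d$ was recently obtained for the query complexity of sampling \cite{openai,guo}. Dimension-free bounds on derivatives of smoothed scores are familiar in that literature, and we claim no novelty for Lemma~\ref{l:score}. A sampler may discard information and draw fresh randomness at every step. A coupling flow can do neither, so those results do not give networks of the kind built here.

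\section{Conclusion}

Affine coupling flows with near-identity blocks can follow the probability flow at a depth subpolynomial in the dimension, and stay well conditioned along the way. We leave open whether polylogarithmic depth suffices, and whether the conditioning can be made uniform on a ball at subpolynomial depth. We also do not know whether the error $d^{-1/2}\log d$ in the unpadded theorem can be lowered at this depth, or whether gradient descent finds such networks.

\begin{thebibliography}{99}\small
\bibitem{al} E.~Anders\'en and L.~Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. \emph{Invent. Math.} 110, 1992.
\bibitem{bgl} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{nice} L.~Dinh, D.~Krueger and Y.~Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516.
\bibitem{realnvp} L.~Dinh, J.~Sohl-Dickstein and S.~Bengio. Density estimation using Real NVP. \emph{ICLR}, 2017.
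\bibitem{draxler22} F.~Draxler, C.~Schn\"orr and U.~K\"othe. Whitening convergence rate of coupling-based normalizing flows. \emph{NeurIPS}, 2022.
\bibitem{draxler24} F.~Draxler, S.~Wahl, C.~Schn\"orr and U.~K\"othe. On the universality of volume-preserving and coupling-based normalizing flows. \emph{ICML}, 2024.
\bibitem{geshkovski} B.~Geshkovski and D.~Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606.
\bibitem{guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
\bibitem{hastings} M.~Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A} 76, 2007.
\bibitem{huang} C.-W.~Huang, L.~Dinh and A.~Courville. Augmented normalizing flows. arXiv:2002.07101.
\bibitem{ishikawa} I.~Ishikawa, T.~Teshima, K.~Tojo, K.~Oono, M.~Ikeda and M.~Sugiyama. Universal approximation property of invertible neural networks. arXiv:2204.07415.
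\bibitem{iske} M.~Iske and C.-B.~Sch\"onlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172.
\bibitem{kimmilman} Y.-H.~Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 2012.
\bibitem{glow} D.~Kingma and P.~Dhariwal. Glow: Generative flow with invertible $1\times1$ convolutions. \emph{NeurIPS}, 2018.
\bibitem{kmr} F.~Koehler, V.~Mehta and A.~Risteski. Representational aspects of depth and conditioning in normalizing flows. \emph{ICML}, 2021.
\bibitem{lpsr} H.~Lee, C.~Pabbaraju, A.~Sevekari and A.~Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951.
\bibitem{lyu} J.~Lyu et al. Universality of parametric coupling flows over parametric diffeomorphisms. arXiv:2202.02906.
\bibitem{openai} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, September 2026.
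\bibitem{song} Y.~Song et al. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{teshima} T.~Teshima et al. Coupling-based invertible neural networks are universal diffeomorphism approximators. \emph{NeurIPS}, 2020.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{turaev} D.~Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. \emph{Nonlinearity} 16, 2003.
\end{thebibliography}

\appendix

\section{Derivative bounds}

\subsection{Proof of Lemma \ref{l:score}}

Let $h=e^{2\tau}-1\in[2\tau,1/(2L)]$, so that $\mu_\tau$ is the law of $Y=e^{-\tau}(X+\sqrt h\,G)$. Given $Y=y$, the density of $X$ is proportional to
\[
\exp\big(-V(x)-|x|^2/2h+\an{\theta,x}\big),\qquad\theta=e^\tau y/h .
\]
This law has Poincar\'e constant at most $2h$, and $\E$ below refers to it. Integration by parts gives $\nabla\log\mu_\tau(y)=-e^\tau\,\E\nabla V(X)$.

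Let $A_j(x)$ be the $j$th derivative at $\zeta=0$ of $e^{\an{\zeta,x}}/\E e^{\an{\zeta,X}}$. These are the Appell polynomials of $X$. We have $A_0=1$ and $\E A_j=0$ for $j\ge1$. For a symmetric $j$-tensor $S$,
\[
\partial_i\an{S,A_j}=j\an{S(e_i,\cdot),A_{j-1}} .
\]
The Poincar\'e inequality and induction give $\E\an{S,A_j}^2\le(j!)^2(2h)^j|S|^2$.

Let $g=\an{\xi,\nabla V}$ with $|\xi|=1$. Then $\Var g\le2hL^2$ and $D_\theta^j\,\E g=\E[(g-\E g)A_j]$. By Cauchy--Schwarz, $|D^j_\theta\,\E g|\le j!\,(2h)^{(j+1)/2}L$. Multiplying by $e^\tau(e^\tau/h)^j$ proves the lemma. \qed

\subsection{Flows and compositions}

\begin{lemma}\label{l:closure}
Let fields $Y_t$ and $F_{t,t'}$ satisfy
\[
Y_t=\int_{[0,t)}F_{t,t'}\circ(\id+Y_{t'})\,dt',\qquad\int_{[0,t)}\tn{F_{t,t'}}_\rho\,dt'\le\eta\le\tfrac12
\]
for all $t$, where $dt'$ is Lebesgue or counting measure. If $\rho<\infty$, assume also that $\|Y_t\|_\infty\le\sqrt n$. Then $\tn{Y_t}_{\rho-1}\lesssim\eta$ for all $t$.
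\end{lemma}

\begin{proof}
Let $y_j$ be the supremum of $[Y_t]'_j$ over $|v|<(\rho-1)\sqrt n$ and over a bounded time interval. It is finite by Gr\"onwall's inequality. We have $y_1\le\eta(1+y_1)$, so $y_1\le2\eta$. Let $j\ge2$ and suppose $y_i\lesssim\eta\delta^{i-1}$ for $i<j$. In \eqref{e:chain}, the partition with one part contributes at most $\eta y_j$. Every other partition contributes $\lesssim\eta\delta^{j-1}$, because
\[
(\#\mathcal P-1)+\sum_{A\in\mathcal P}(\#A-1)=j-1 .
\]
Hence $y_j\lesssim\eta\delta^{j-1}$. The same argument with $Q$ in place of $\delta$ bounds $[Y_t]_j$ everywhere.
\end{proof}

\subsection{Interpolation}

\begin{lemma}\label{l:interp}
Let $\mu\propto e^{-V}$ with $\|\nabla^2V\|\le\eta^2$. Let $F$ be a smooth map that is bounded together with its derivatives, and put $N_j=\|D^jF\|_{L^2(\mu)}$. Then $N_{j+1}^2\le N_j(N_{j+2}+\eta N_{j+1})$. Consequently, if $\theta\ge2k\eta$, then
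\[
N_1\le\theta N_0+(2/\theta)^{k-1}N_k .
\]
\end{lemma}

\begin{proof}
For each entry $g$ of $D^jF$ we have $\E|\nabla g|^2=-\E\,g\mathcal Lg$. Sum over the entries, and apply Cauchy--Schwarz and Bochner's identity. This gives the first claim. If $N_1>\theta N_0$, it shows that the ratio $N_{j+1}/N_j$ falls by at most $\eta$ when $j$ increases by one. The ratios thus stay above $\theta/2$ for $j<k$, and $N_k\ge(\theta/2)^{k-1}N_1$.
\end{proof}

\section{Proof of Lemma \ref{l:solve}}\label{a:solve}

Since $n\ge\log Q$, Gaussian concentration gives
\begin{equation}\label{e:tail}
\gamma_n\big(|v|\ge k\sqrt n\big)\le e^{-(k-1)^2n/2}\le Q^{-8k}.
\end{equation}
Using the two bounds in the definition of $\tn\cdot_\rho$ off and on this event, we get for every field $F$
\begin{equation}\label{e:top}
\|D^k_{(x,v)}F\|_2\lesssim\sqrt{d+n}\;\delta^{k-1}\tn F_\rho .
\end{equation}

\subsection{Transfers}

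Split $x$ into $\lceil d/b\rceil\lesssim m$ groups $x_l$ of at most $b$ coordinates, and let $R_l$ be the corresponding components of $R$. For a given $l$, let $c$ consist of the first $\dim x_l$ coordinates of the register $c_{2r+1}$. Define $g_l$ as the conditional expectation of $R_l$ under $\nu$, given $y=x_l+c$ and all coordinates outside $x_l$ and $c$. Let $G_l$ be the transfer defined by $g_l$. Conditional expectation does not increase $\|\cdot\|_2$ or $\|\cdot\|_\infty$.

\emph{Accuracy.} Displaying only the $x_l$-argument of each function, the conditional density of $c$ is proportional to $\exp(-|c|^2/2-W(y-c))$. By \eqref{e:W}, its Poincar\'e constant is at most $2$. The field $R$ has level $r$, so $R_l(y-c)$ depends on $c$ only through the displayed argument. Therefore
\[
\sum_l\|R_l-g_l\|_2^2\le2\|D_xR\|_2^2 .
\]
Apply Lemma~\ref{l:interp} in the variable $x$, with $\eta=\delta$ and $\theta=\sqrt\delta$, and integrate over $(z,v)$. Together with \eqref{e:top}, this gives
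\begin{equation}\label{e:xerr}
\|D_xR\|_2\lesssim\sqrt\delta\,\|R\|_2+\sqrt{d+n}\;\delta^{(k-1)/2}\tn R_\rho .
\end{equation}

\emph{Derivatives.} The conditional law of $c$ is the limit law of the Langevin diffusion
\[
dZ_t=\big(-Z_t+\nabla_{x_l}W(y-Z_t)\big)\,dt+\sqrt2\,dB_t,\qquad Z_0=0 .
\]
Let $\Gamma_t=\sqrt2\int_0^te^{t'-t}dB_{t'}$ and $Y_t=\Gamma_t-Z_t$. For each fixed Brownian path,
\begin{equation}\label{e:lang}
Y_t=-\int_0^te^{t'-t}\,\nabla_{x_l}W(y-\Gamma_{t'}+Y_{t'})\,dt' .
\end{equation}
Regard $Y_t$ as a field with only an $x_l$-component, with $y$ in the place of $x_l$. Lemma~\ref{l:closure} and \eqref{e:W} give $\tn{Y_t}_\infty\lesssim\delta^2$, uniformly in $t$ and in the path. By \eqref{e:chain},
\[
\tn{R_l(y-\Gamma_t+Y_t)}_\rho\lesssim\tn R_\rho .
\]
Such bounds survive averaging and bounded pointwise limits. Since $g_l=\lim_{t\to\infty}\E\,R_l(y-\Gamma_t+Y_t)$, we conclude that $\tn{G_l}_\rho\lesssim\tn R_\rho$.

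The $x$-component of $R-\sum_lG_l$ is now within the error allowed in \eqref{e:gain}, by \eqref{e:xerr}. It remains to treat the components in $c_1,\dots,c_{2r+1}$. Each of these is a function $\varphi$ that does not depend on $c'=c_{2r+2}$ and satisfies
\begin{equation}\label{e:phi}
\tn\varphi_\rho\lesssim m\tn R_\rho,\qquad\|\varphi\|_\infty\lesssim m\|R\|_\infty,\qquad\|\varphi\|_2\lesssim m\|R\|_2 .
\end{equation}

\subsection{Rotated shears and one scaling}

Fix one such component $\varphi$, and let $c$ now denote its register.

Let $\theta_i=2\pi i/(2k+1)$ for $0\le i\le2k$. By trigonometric interpolation, there are weights $\omega_i$ depending only on $k$ such that $g'(0)=\sum_i\omega_ig(\theta_i)$ for every trigonometric polynomial $g$ of degree at most $k$.

Let $M=\lceil\delta^{-2}\rceil$. There are orthogonal matrices $O_1,\dots,O_M$ such that every $b\times b$ matrix $A$ satisfies
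\begin{equation}\label{e:exp}
\Big|\frac1M\sum_{l=1}^MO_l^\top AO_l-\frac{\tr A}b\,\I\Big|\le\sqrt\delta\,|A| .
\end{equation}
Indeed, for Haar-distributed $O$, the map $A\mapsto O^\top AO$ is an isometry of $\R^{b^2}$ with mean $A\mapsto(\tr A/b)\I$. By the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}, the average of $M$ independent copies deviates from the mean by more than $\sqrt\delta$ in operator norm with probability at most $2b^2e^{-M\delta/10}<1$.

With $G\sim\gamma_b$, define
\begin{equation}\label{e:s}
s[\varphi]=\frac1b\sum_i\omega_i\,\E_GH_{i,G},\qquad H_{i,G}=\an{G,\ \varphi(\cos\theta_i\,c+\sin\theta_i\,G)-\varphi(\cos\theta_i\,c)} .
\end{equation}
Our fields are the rotated shears $(\omega_i/M)\,S_{\theta_i,O_l}[\varphi]$ and the scaling of $c'$ with coefficient $s[\varphi]$.

\emph{Accuracy.} Let $\mathcal E[\varphi]$ be the sum of these fields, with the cutoff in the scaling omitted, minus the field whose $c$-component is $\varphi$. The map $\mathcal E$ is linear. Rotations of $v$ preserve $\nu$, so $\|S_{\theta,O}[\varphi]\|_2=\|\varphi\|_2$. The subtracted term in $H_{i,G}$ has mean zero, so Cauchy--Schwarz gives
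\[
\|s[\varphi]\,c'\|_2=\sqrt b\,\|s[\varphi]\|_2\lesssim\|\varphi\|_2 .
\]
Thus $\|\mathcal E[\varphi]\|_2\lesssim\|\varphi\|_2$ for every square-integrable $\varphi$ that does not depend on $c'$.

Suppose that $\varphi$ is a polynomial in $c$ of degree less than $k$, with coefficients depending on the other variables. Then $S_{\theta,O}[\varphi]$ is a trigonometric polynomial in $\theta$ of degree at most $k$. Its derivative at $\theta=0$ has $c$-component $\varphi$ and $c'$-component $-O^\top D_c\varphi\,Oc'$. In the same way,
\[
s[\varphi]=\tfrac1b\,\E\an{G,D_c\varphi\,G}=\tfrac1b\tr D_c\varphi .
\]
So $\mathcal E[\varphi]$ has only a $c'$-component, equal to
\[
\Big(\frac{\tr D_c\varphi}b\,\I-\frac1M\sum_lO_l^\top D_c\varphi\,O_l\Big)c' .
\]
The Gaussian $c'$ is independent of the matrix in front of it. By \eqref{e:exp}, $\|\mathcal E[\varphi]\|_2\le\sqrt\delta\,\|D_c\varphi\|_2$.

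For general $\varphi$, split its Hermite expansion in $c$ as $\varphi_{<k}+\varphi_{\ge k}$. A term $g$ of degree $j$ has $\|D^i_cg\|_2^2=j(j-1)\cdots(j-i+1)\|g\|_2^2$. By orthogonality,
\[
\|D_c\varphi_{<k}\|_2\le\sqrt k\,\|\varphi\|_2,\qquad\|\varphi_{\ge k}\|_2\le\|D_c^k\varphi\|_2 .
\]
Hence $\|\mathcal E[\varphi]\|_2\lesssim\sqrt\delta\,\|\varphi\|_2+\|D^k_c\varphi\|_2$. Restoring the cutoff changes the sum by $\lesssim\delta\|\varphi\|_2$ in $L^2(\nu)$, by \eqref{e:tail} and independence. With \eqref{e:top} and \eqref{e:phi}, this proves \eqref{e:gain}.

\emph{Derivatives.} Put $\eta=\tn\varphi_\rho$. Each $S_{\theta,O}[\varphi]$ is obtained from $\varphi$ by a rotation of $v$ and an isometry of the target. It therefore has the same three norms as $\varphi$. The absolute values of the weights $\omega_i/M$ sum to $\lesssim1$.

For the scaling, we use both \eqref{e:s} and the formula
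\[
H_{i,G}=\int_0^{\sin\theta_i}\an{G,\ D_c\varphi(\cos\theta_i\,c+tG)\,G}\,dt .
\]
For $1\le j\le k$, they give $[H_{i,G}]_j\le2|G|\eta Q^{j-1}$ and $[H_{i,G}]_{j-1}\le|G|^2\eta Q^{j-1}$ everywhere. If $|v|<(\rho-k)\sqrt n$ and $|G|\le k\sqrt n$, the same bounds hold for $[\,\cdot\,]'$ with $\delta$ in place of $Q$. Averaging over $G$ and using \eqref{e:tail}, we find that $s=s[\varphi]$ satisfies
\begin{align*}
\sqrt b\,[s]_j+[s]_{j-1}&\lesssim\eta Q^{j-1}&&\text{everywhere},\\
\sqrt b\,[s]'_j+[s]'_{j-1}&\lesssim\eta\delta^{j-1}&&\text{where }|v|<(\rho-k)\sqrt n .
\end{align*}
Let $F=s\,\chi_{\rho_0\sqrt n}(c')$. Where $|v|<(\rho-k)\sqrt n$, we have $F=sc'$ and $|c'|\lesssim\sqrt b$, so
\[
[F]'_j\le|c'|\,[s]'_j+j[s]'_{j-1}\lesssim\eta\delta^{j-1}.
\]
Everywhere, \eqref{e:cut} gives $[F]_j\lesssim\sqrt n\,[s]_j+\sum_{i<j}[s]_i\lesssim\eta Q^{j-1}$ and $|F|\lesssim\eta\sqrt n$. Together with \eqref{e:phi} and the $L^2$ bounds above, this proves \eqref{e:loss}. The number of fields is $\lesssim m+M\lesssim\delta^{-2}$. \qed

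\section{Proof of Lemma \ref{l:step}}\label{a:step}

Let $\rho_r=(k+1-r)(k+1)$ and $\Phi_0=\id$. Given $\Phi_r$ with $r<k$, the residual $R_r=\id+u-\Phi_r$ has level $r$. Apply Lemma~\ref{l:solve} to $R_r$ with $\rho=\rho_r$. Let $\Psi$ be the composition of the resulting maps $\id+F_i$, in any order, and put $\Phi_{r+1}=\Phi_r\circ\Psi$.

We claim that the elementary fields in $\Phi_r$ satisfy
\[
\sum\tn F_{\rho_r+1}\lesssim m^r\lambda,\qquad\sum\|F\|_\infty\lesssim m^r\delta^2\sqrt n .
\]
Suppose this holds for $r$. Since $m^r\le\delta^{-1/4}$, Lemma~\ref{l:closure} applies to the composition $\Phi_r$. It gives $\tn{R_r}_{\rho_r}\lesssim m^r\lambda$, and clearly $\|R_r\|_\infty\lesssim m^r\delta^2\sqrt n$. Now \eqref{e:loss} gives the claim for $r+1$, because $\rho_r-k=\rho_{r+1}+1$. The case $r=k$ yields the last two bounds of the lemma for $\Phi=\Phi_k$.

The Lipschitz constants of all the elementary fields sum to at most $\delta^4$. In round $r$, put $\Sigma(w)=\sum_i|F_i(w)|$. Every initial part of $\Psi$ moves $w$ by at most $2\Sigma(w)$. Hence
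\begin{align*}
\Big|\Psi(w)-w-\sum_iF_i(w)\Big|&\le2\delta^4\Sigma(w),\\
\big|(\Phi_r-\id)(\Psi(w))-(\Phi_r-\id)(w)\big|&\le4\delta^4\Sigma(w).
\end{align*}
It follows that $|R_{r+1}|\le|R_r-\sum_iF_i|+6\delta^4\Sigma$ pointwise. By \eqref{e:loss} and \eqref{e:gain}, for large $Q$,
\begin{equation}\label{e:rec}
\|R_{r+1}\|_2\le\delta^{1/5}\|R_r\|_2+Q\delta^{(k-1)/2}.
\end{equation}
Since $\|R_0\|_2\le Q$ and $\delta^{(k-1)/2}\le\delta^{k/5}\le Q^{-102}$, we get $\|R_k\|_2\le Q^{-100}$. \qed

\section{Proof of Proposition \ref{p:flow}}

Starting from $t_0$, define
\[
\tau_i=\min\{t_i,1/(8L)\},\qquad h_i=\delta^5\sqrt{\tau_i}/L,\qquad t_{i+1}=t_i+h_i .
\]
Stop at the first $J$ with $t_J\ge t_0+5\log Q$. An interval $[t,2t]$ with $t\le1/(8L)$ contains at most $1+L\sqrt t\,\delta^{-5}$ grid points. Hence $J\lesssim L^{3/2}\delta^{-5}\log Q$, and in particular $J\le Q^{3/2}$.

Let $\nu_i=\pi_{t_i}\times\gamma_n$. Let $T_{i,j}$ be the flow of \eqref{e:flow} from $t_i$ to $t_j$, extended by the identity on $v$. It carries $\nu_i$ to $\nu_j$. Write $T=T_{0,J}$.

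\subsection{One step}

Fix $i$, write $h=h_i$, and divide $(z,x)$ by $\sigma=\delta\sqrt{\tau_i}\ge1/Q$. For $t\ge t_i$ we apply Lemma~\ref{l:score} twice: in $x$ alone with time $\tau_i$, and in $(z,x)$ with time $t_0$. This gives
\[
\tn{\sigma^{-1}(\nabla_x\log\pi_t)(\sigma\,\cdot)}_\infty\lesssim L .
\]
As $\sigma^2L\le\delta^2$, the rescaled $\nu_i$ satisfies \eqref{e:W}.

Along \eqref{e:flow}, the vector $y_t=e^tx_{t_i+t}$ satisfies $\dot y=-e^t\nabla_x\log\pi_{t_i+t}(z,e^{-t}y)$. In rescaled coordinates, $T_{i,i+1}$ is therefore a map $\id+u$ followed by $x\leftarrow e^{-h}x$, where $u=(y_h-y_0)/\sigma$. By Lemma~\ref{l:closure},
\[
\tn u_\infty\lesssim\lambda:=hL=\delta^4\sigma .
\]

Next we bound the typical size of $u$. Put $S=\nabla_x\log\pi_t$. The Hessian bound gives $\pi_t(z,x+\theta)\ge\pi_t(z,x)e^{\an{\theta,S}-L|\theta|^2/2}$. Integrating, we get $\E_{\pi_t}e^{\an{\theta,S}}\le e^{L|\theta|^2/2}$. Averaging over $\theta\sim\mathcal N(0,\I/2L)$ yields $\E_{\pi_t}e^{|S|^2/4L}\le2^{d/2}$, and hence $\|S\|_{L^n(\pi_t)}\lesssim\sqrt{L(d+n)}$. The flow has marginals $\pi_t$, so Minkowski's inequality gives
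\[
\|u\|_{L^n(\nu_i)}\lesssim h\sqrt{L(d+n)}/\sigma\lesssim\delta^4\sqrt{mn}.
\]
Thus $|u|<\delta^2\sqrt n$, except with probability at most $\delta^n\le Q^{-100}$.

Let $\hat u=\chi_{\delta^2\sqrt n}\circ u$. By \eqref{e:cut}, this cutoff has $[\chi]_j\lesssim\delta^{-3(j-1)}$. Since $\lambda\le\delta^4$, \eqref{e:chain} gives $\tn{\hat u}_\infty\lesssim\lambda$. Apply Lemma~\ref{l:step} to $\hat u$, and put $R=\Phi-\id-\hat u$. Then $[R]_1\le1$ and $[R]_2\le Q$ everywhere. The first inequality of Lemma~\ref{l:interp}, in all variables and with $\eta=1$, gives $\|DR\|_2\le Q^{-49}$. By Markov's inequality, $|R|+|DR|\le Q^{-37}$ except with probability $4Q^{-24}$.

Let $\hat T_i$ be $\Phi$ followed by $x\leftarrow e^{-h}x$, written in the original coordinates. Undoing the rescaling multiplies $j$th derivatives by at most $Q^j$. Hence $[\hat T_i]_2$ and $[T_{i,i+1}]_2$ are at most $Q^3$ everywhere, and
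\begin{equation}\label{e:good}
|\hat T_i-T_{i,i+1}|+\|D\hat T_i-DT_{i,i+1}\|\le Q^{-36}
\end{equation}
outside a set of $\nu_i$-probability $5Q^{-24}$.

\subsection{The blocks}

In the original coordinates, we implement the elementary maps as follows.
\begin{itemize}
\item For a transfer, apply $x_l\leftarrow x_l+\sigma c$, then $c\leftarrow c-g$, then $x_l\leftarrow x_l-\sigma c$. After the first block, $g$ is a function of the coordinates other than $c$.
\item For a rotated shear, rotate $(c,Oc')$ by $\theta$ as in Section~\ref{s:rot}, apply $c'\leftarrow c'-O^\top\varphi(c)$, and rotate back.
\item For a scaling, apply $c'\leftarrow(1+s)c'$, without the cutoff.
\end{itemize}
The fields of one step have total Lipschitz constant $\lesssim\lambda\delta^{-1/4}/\sigma=\delta^{15/4}$ in the original coordinates. For a scaling, evaluating at $c'=0$ and at $|c'|=\sqrt b$ shows that $|s|$ and $\sqrt b\,|\nabla s|$ are bounded by its Lipschitz constant. Hence all blocks are tame.

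The blocks of step $i$ compute $\hat T_i$ on the set $|v|<(\rho_0-1)\sqrt n$, since the fields move a point by at most $\sqrt n$ in total. On this set, every initial part of the step has a Jacobian with singular values in $[1/1.1,\,1.1]$.

To bound the likelihood we must also control rare trajectories, on which the scalings could accumulate. Let $\bar v=(c_1,\dots,c_{2k})$; the other coordinates of $v$ never move. For any input, one step changes $|\bar v|$ to at most $2(|\bar v|+\sqrt n)$. After $J$ steps it is at most $2^J(|\bar v|+2\sqrt n)$.

Split $\bar v$ into halves $(v',v'')$ and consider the tame block
\[
v''\leftarrow\Big(1-\frac{1-\psi(|v'|^2/Q^2)}{1000}\Big)v'' .
\]
A \emph{guard} is this block followed by its conjugate under the rotation of $(v',v'')$ by $\pi/4$. A guard never increases $|\bar v|$, and it is the identity where $|\bar v|\le Q$. If $|\bar v|\ge20Q$, it shrinks $|\bar v|$ by an absolute constant factor. Indeed, the first block does so if both halves have norm at least $|\bar v|/10$. Otherwise both halves have norm at least $|\bar v|/2$ after the rotation, and the second block does so.

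The network $f$ consists of the $J$ steps followed by $O(J)$ guards, enough to cancel the factor $2^J$. It has $\lesssim J\delta^{-2}$ blocks, which is at most $L^{3/2}Q^{8a}$. Let $\tilde f$ and $\tilde T$ denote the $(x,v)$-components of $f$ and $T$. Step $i$ changes $|x|$ to at most $e^{-h_i}(|x|+\sqrt n)$. So for every input,
\begin{equation}\label{e:crude}
|\tilde f(w)|\lesssim Q^{-5}|x|+|v|+Q^2,\qquad|\log\det Df|+|\log\det DT|\le Q^3 .
\end{equation}
The second bound uses that all scale factors lie in $[1/2,2]$.

\subsection{Conditioning}

Let $\mathcal G$ be the set of $w$ such that $|v|\le k\sqrt n$ and, for each $i$, \eqref{e:good} holds at $w_i=T_{0,i}(w)$. Then $\nu_0(\mathcal G^c)\le Q^{-22}$.

Fix $w\in\mathcal G$ and any $\hat w_0$ within $Q^{-30}$ of $w$. Put $\hat w_{i+1}=\hat T_i(\hat w_i)$ and $\Delta_i=|\hat w_i-w_i|$. We have the telescoping sum
\[
\hat w_j-w_j=T_{0,j}(\hat w_0)-T_{0,j}(w)+\sum_{i<j}\Big(T_{i+1,j}\big(\hat T_i(\hat w_i)\big)-T_{i+1,j}\big(T_{i,i+1}(\hat w_i)\big)\Big).
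\]
Expanding $\hat T_i-T_{i,i+1}$ around $w_i$ gives
\[
\Delta_j\le K\Delta_0+K\sum_{i<j}\big(Q^{-36}(1+\Delta_i)+Q^3\Delta_i^2\big).
\]
Since $KJ\le Q^2$, induction yields $\Delta_j\le K\Delta_0+Q^{-33}\le Q^{-29}$. In particular, the network follows the maps $\hat T_i$ near this trajectory, and each guard acts there as the identity.

It follows that $\|D\hat T_i(\hat w_i)-DT_{i,i+1}(w_i)\|\le Q^{-25}$. Every consecutive product of the matrices $DT_{i,i+1}(w_i)$ has singular values in $[1/K,K]$. Expanding the corresponding product of the $D\hat T_i(\hat w_i)$ shows that the two products differ by at most
\[
K\big((1+KQ^{-25})^J-1\big)\le Q^{-22}.
\]
Any run of blocks is the inverse of an initial part of a step or guard, followed by complete steps or guards, followed by another initial part. Since $1.1^2<3/2$, the network is $\frac32K$-conditioned throughout at $w$.

Now let $w,w'\in\mathcal G$. If $|w-w'|\le Q^{-30}$, then $\|Df-DT(w)\|\le Q^{-22}$ on the segment between them. Otherwise, we use that $|f-T|\le Q^{-33}$ at both points. In either case $|f(w)-f(w')|/|w-w'|$ lies between $2/(3K)$ and $3K/2$. By inner regularity, $\mathcal G$ contains a compact set of probability at least $1-1/Q$.

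\subsection{Likelihood}

Both $f$ and $T$ fix $z$, so the change of variables formula gives
\[
\log\frac{\nu_0}q=\Big(\log\frac{\nu_J}{\bar\pi\times\gamma_{d+n}}\Big)\circ T+\frac{|\tilde f|^2-|\tilde T|^2}2+\log\frac{\det DT}{\det Df}.
\]
By convexity of the KL divergence,
\[
\KL(\nu_J\,\|\,\bar\pi\times\gamma_{d+n})\le e^{-2t_J}\big(\E_\pi|x|^2+d\big)\le Q^{-9}.
\]
The mean of the negative part of a log-likelihood ratio is at most the total variation distance. By Pinsker's inequality, the positive part of the first term therefore has mean at most $Q^{-4}$.

On $\mathcal G$, the other two terms sum to at most $Q^{-33}(|\tilde T|+1)+Q^{-20}$, and $\E|\tilde T|\le\sqrt Q$. On $\mathcal G^c$, \eqref{e:crude} and Cauchy--Schwarz bound the contribution of their positive parts by $O(Q^{-9}+Q^4\cdot Q^{-11})$. Adding these bounds proves \eqref{e:like}. \qed

\section{Proof of Lemma \ref{l:seed}}

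Let $\omega=\E\Delta U/d\in[1,\kappa]$ and $A=\nabla^2U-\omega\I$, so that $|A|^2\le\kappa^2d$. Write $\Delta U=\mathcal LU+|\nabla U|^2$, with $\mathcal L$ as in Fact~\ref{f:func}. We have $\E|\nabla U|^2=\E\Delta U\le\kappa d$. Bochner's identity gives $\E(\mathcal LU)^2\le2\kappa^2d$, and the Poincar\'e inequality gives $\Var|\nabla U|^2\le4\kappa^3d$. Hence
\[
\E(\tr A)^2=\Var\Delta U\le12\kappa^3d .
\]
For a uniformly random orthonormal pair $\xi,\xi'$ and a fixed symmetric matrix $A$,
\[
\E\an{\xi,A\xi}^2=\frac{2|A|^2+(\tr A)^2}{d(d+2)},\qquad\E\an{\xi,A\xi'}^2\le\frac{|A|^2}{d(d-1)} .
\]
Averaging over orthonormal bases, we find coordinates $(v,y)$ in which
\[
\E_\mu|\nabla_v^2U-\omega\I|^2=O(\kappa^3n^2/d).
\]

Let $g(y)=\E[v\mid y]$. The conditional law of $v$ has Poincar\'e constant at most $1$. Since $Dg=-\mathrm{Cov}(v,\nabla_yU\mid y)$, it follows that $\|Dg\|\le\kappa$. The vector $\nabla_vU-\omega(v-g(y))$ has conditional mean zero. The log-Sobolev inequality for the Gaussian, followed by the conditional Poincar\'e inequality, gives
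\[
\E\,\KL\big(\mu(\cdot\mid y)\,\big\|\,\mathcal N(g(y),\I/\omega)\big)\le\tfrac12\E|\nabla_vU-\omega(v-g(y))|^2\le\tfrac12\E|\nabla_v^2U-\omega\I|^2 .
\]
Pinsker's inequality finishes the proof. \qed

\section{The size of the conditioners}\label{a:size}

We prove the third claim of Theorem~\ref{t:main}. There is no variable $z$, and exponents $O(1)$ depend only on $a$. Three objects in the construction are not given by finite formulas. We replace each by a finite formula that is within $Q^{-k}$ of it in $L^2(\nu)$ and obeys the same bounds on its size and derivatives.

\emph{The displacement $u$.} Use Euler's method with $Q^{O(1)}$ steps. By the Fokker--Planck equation and Lemma~\ref{l:score},
\[
|\partial_t\nabla\log p_t|\le Q^{O(1)}\big(1+|x|+|\nabla\log p_t|\big)\qquad(t\ge t_0).
\]
The right side has $L^2(p_t)$ norm $Q^{O(1)}$, so the usual error bound for Euler's method gives the accuracy. Lemma~\ref{l:closure} gives the same derivative bounds as before. The cutoff that defines $\hat u$ is Lipschitz, so the bound $\|R\|_2\le Q^{-100}$ only becomes $2Q^{-100}$, which still gives $\|DR\|_2\le Q^{-49}$.

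\emph{The conditional expectations $g_l$.} The Langevin diffusion contracts at rate $1/2$ under synchronous coupling, so we may stop it at time $O(\log Q)$. Replace the integral in \eqref{e:lang} by a Riemann sum with $Q^{O(1)}$ terms. The drift is $2$-Lipschitz, so Gr\"onwall's inequality loses only a factor $Q^{O(1)}$. Finally, replace the expectation by an average over $Q^{O(1)}$ independent paths. Since $\|R_l\|_\infty\le Q$, some choice of paths has the required accuracy. The derivative bounds were proved path by path, and Lemma~\ref{l:closure} covers sums as well as integrals.

\emph{The scale $s[\varphi]$.} Replace $\E_G$ in \eqref{e:s} by an average over $Q^{O(1)}$ samples conditioned on $|G|\le k\sqrt n$. The bias is negligible by \eqref{e:tail}, and the variance is controlled by $|H_{i,G}|\le|G|^2\tn\varphi_\rho$. The derivative bounds were proved separately for each such $G$.

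These changes keep the fields elementary. They add $\lesssim Q^{1-k}$ to the $L^2$ bounds in \eqref{e:loss} and \eqref{e:gain}, which does not affect \eqref{e:rec}. A conditioner in round $r$ now uses $Q^{O(1)}$ gates and $Q^{O(1)}$ evaluations of $R_r$. Each evaluation of $R_r$ calls $\hat u$ and $\lesssim\delta^{-2}$ conditioners from earlier rounds. There are $k$ rounds, so the total size is $Q^{O(1)}\le P^C$. The only function of one variable that occurs is $\psi$. \qed

\end{document}
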